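# Global Strong Convergence on Consistent Split Feasibility Problems: The Partially Projective and CQ Algorithms Are Equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the partially projective three-step algorithm and the CQ algorithm can differ with regard to strong convergence. Suppose that the split feasibility problem is consistent and that the first relaxation sequence stays away from 0 and 1. We prove that one algorithm converges strongly from every initial point if and only if the other does. This follows from a general principle for sequences that are Fejér monotone with respect to suitable sets of approximate solutions. The common property survives any equivalent Hilbert renorming of the target space, but an arbitrarily small change of the inner product of the domain can alter it. Examples show that the equivalence fails for individual initial points and for inconsistent problems.

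**Keywords:** split feasibility problem; partially projective algorithm; CQ algorithm; strong convergence; Fejér monotonicity

**MSC:** 47H09; 47J25; 90C25

## 1. Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of a closed convex set $C$ whose image under a bounded linear operator $A$ lies in a closed convex set $Q$. Its standard solver is Byrne's CQ algorithm [2]. When a solution exists, the CQ iterates converge weakly. They need not converge in norm, because the method includes alternating projections, for which Hundal [3] found a counterexample (see also [4]).

Many variants have been proposed. López et al. [5] introduced self-adaptive steps. Feng et al. [6] inserted the CQ operator into the three-step TTP procedure of Thakur et al. [7]. Bejenaru and Postolache [8] postponed the projection onto $C$ until the last of the three steps. They proved weak convergence of this *partially projective* algorithm, and strong convergence under additional hypotheses. Its intermediate points may leave $C$, and it uses the critical step $2/\|A\|^2$, so its orbits can be very different from CQ orbits. This raises a question: *is there a problem on which one of the two algorithms always converges in norm, while the other does not?*

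Failure of norm convergence has mostly been established one method at a time. Bauschke et al. [9] treated averaged projections, and recent constructions deal with the Douglas–Rachford algorithm [10] and with Cesàro means of alternating projections [11]. The closest precedent for a comparison is due to Güler [12], who related the proximal point algorithm to the gradient flow of the same convex function. Such comparisons belong to the theory of almost-orbits [13,14]; forward discretizations with square-summable steps are treated in [15]. These results typically compare an evolution with a discretization driven by the same operator.

We show that, for consistent problems, the answer to the question is negative, provided that the first relaxation sequence of the partially projective algorithm is bounded away from 0 and 1. Our argument needs no common operator, no small steps and no common time scale. We call a sequence *deep* if its residuals have lower limit zero and no step moves away from a point whose residual is smaller by a fixed factor. If a strongly convergent sequence of some fixed depth starts from each point, then every deep sequence converges strongly (Theorem 1). This gives the equivalence of all the CQ variants above (Theorem 2). It also shows that, for finitely many closed convex sets with a common point, strong convergence of cyclic projections from all initial points does not depend on the order of the sets. To our knowledge, these statements are new. The idea of testing a Fejér-type inequality at points that are not solutions appears, in symmetric settings, in the work of Bruck [16] and Jones [17].

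Section 4 marks the limits of the result. Theorem 4 exhibits a problem on which strong convergence fails for all these algorithms and is restored, for all of them, by an arbitrarily small change of the inner product.

## 2. Preliminaries

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be bounded, linear and nonzero. Except in Example 3, we assume that the SFP is consistent:
$$\Omega=\{x\in C: Ax\in Q\}\neq\emptyset .$$
For $x\in H_1$, put
$$\varrho(x)=\frac{\operatorname{dist}(Ax,Q)}{\|A\|},\qquad G(x)=\frac{A^*(I-P_Q)Ax}{\|A\|^2}.$$
The function $\varrho$ is convex and 1-Lipschitz, and $\|G(x)\|\le\varrho(x)$.

**Algorithm 1** (CQ algorithm [2,5])**.** Fix $\varepsilon\in(0,1)$ and a sequence $\{\lambda_n\}\subset[\varepsilon,2-\varepsilon]$. Starting from $x_0\in C$, let
$$x_{n+1}=P_C\big(x_n-t_nG(x_n)\big),$$
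where either $t_n=\lambda_n$ for all $n$, or $t_n=\lambda_n\varrho(x_n)^2/\|G(x_n)\|^2$ for all $n$. In the second rule, take $t_n=\lambda_n$ if $G(x_n)=0$.

We recall the basic properties of projections.

**Lemma 1** ([18])**.** *Let $K$ be a nonempty closed convex subset of a Hilbert space. Then $P_K$ is nonexpansive, and $\langle x-P_Kx,z-P_Kx\rangle\le0$ for all $x$ and all $z\in K$.*

The next lemma collects standard estimates, in a form valid for an arbitrary test point $z$.

**Lemma 2.** *Let $x,z\in H_1$.*

(i) *For $t\ge0$,*
$$\|x-tG(x)-z\|^2\le\|x-z\|^2+2t\varrho(x)\big(\varrho(z)-\varrho(x)\big)+t^2\|G(x)\|^2 .$$
*In particular,*
$$\|x-tG(x)-z\|^2\le\|x-z\|^2+2t\varrho(x)\varrho(z)-t(2-t)\varrho(x)^2. \tag{1}$$

(ii) *If $t\in[0,2]$, $K$ is $C$ or $H_1$, and $x\in K$, then $\varrho\big(P_K(x-tG(x))\big)\le\varrho(x)$.*

**Proof.** Dividing $A$ and $Q$ by $\|A\|$, we may assume that $\|A\|=1$. Let $r=Ax-P_QAx$. By Lemma 1,
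$$\langle G(x),z-x\rangle=\langle r,Az-P_QAz\rangle+\langle r,P_QAz-P_QAx\rangle-\|r\|^2\le\varrho(x)\varrho(z)-\varrho(x)^2 .$$
Expanding the square gives (i).

For (ii), let $t>0$ and $y=P_K(x-tG(x))$. Lemma 1 gives $\|y-x\|^2\le t\langle G(x),x-y\rangle$. Hence
$$\varrho(y)^2\le\|r+A(y-x)\|^2\le\varrho(x)^2+2\langle G(x),y-x\rangle+\|y-x\|^2\le\varrho(x)^2. \qquad\square$$

Our central notion makes sense beyond the SFP. A *residual* on a nonempty closed convex subset $C$ of a Hilbert space is a continuous convex function $\varrho:C\to[0,\infty)$ whose zero set $\Omega$ is nonempty.

**Definition 1.** Let $\varrho$ be a residual on $C$ and let $\theta\in(0,1)$. A sequence $\{x_n\}\subset C$ is *$\theta$-deep* if $\liminf_n\varrho(x_n)=0$ and, for every $n$,
$$\|x_{n+1}-z\|\le\|x_n-z\|\quad\text{whenever } z\in C \text{ and } \varrho(z)\le\theta\varrho(x_n). \tag{2}$$
It is *deep* if it is $\theta$-deep for some $\theta$.

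A deep sequence is Fejér monotone with respect to $\Omega$. If $x_n\in\Omega$, then (2) with $z=x_n$ shows that the sequence is constant from the index $n$ on. If a deep sequence converges strongly, its limit lies in $\Omega$.

## 3. Main Results

We first list the remaining algorithms. Their parameter sequences $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}$ take values in $[0,1]$, and $x_0\in C$.

**Algorithm 2** (SFP-TTP algorithm [6])**.** Fix $t\in(0,2)$, put $T=P_C(I-tG)$, and let
$$u_n=(1-\alpha_n)x_n+\alpha_nTx_n,\qquad v_n=(1-\beta_n)u_n+\beta_nTu_n,$$
$$x_{n+1}=(1-\gamma_n)Tu_n+\gamma_nTv_n .$$

**Algorithm 3** (Partially projective algorithm [8])**.** Assume that $\inf_n\gamma_n(1-\gamma_n)>0$. Put $S=I-2G$, and let
$$u_n=(1-\gamma_n)x_n+\gamma_nSx_n,\qquad v_n=(1-\beta_n)u_n+\beta_nSu_n,$$
$$x_{n+1}=P_C\big[(1-\alpha_n)Su_n+\alpha_nSv_n\big].$$

This is the form of $S$ used in the proof of [8, Lemma 6]. The condition on $\{\gamma_n\}$ is also needed to apply Schu's lemma in the proof of [8, Lemma 9].

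The last procedure is a theoretical device. It depends only on the sets of approximate solutions $\Omega(s)=\{z\in C:\varrho(z)\le s\}$.

**Algorithm 4** (Residual halving)**.** Let $x_{n+1}=P_{\Omega(\varrho(x_n)/2)}\,x_n$.

A choice of parameters is *admissible* if it meets the conditions stated in the corresponding algorithm.

**Lemma 3.** *The sequence generated by Algorithm 3 satisfies, for all $z\in C$,*
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+12\varrho(x_n)\varrho(z)-4\gamma_n(1-\gamma_n)\varrho(x_n)^2. \tag{3}$$
*Consequently, $\sum_n\varrho(x_n)^2<\infty$, and the sequence is $\theta$-deep with $\theta=\frac13\inf_n\gamma_n(1-\gamma_n)$.*

**Proof.** Drop the index $n$ and put $\omega=\varrho(x)\varrho(z)$. We have $u=x-2\gamma G(x)$ and $v=u-2\beta G(u)$. By Lemma 2(ii), $\varrho(v)\le\varrho(u)\le\varrho(x)$. Inequality (1) now gives
$$\begin{aligned}
\|u-z\|^2&\le\|x-z\|^2+4\omega-4\gamma(1-\gamma)\varrho(x)^2,\\
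\|Su-z\|^2&\le\|u-z\|^2+4\omega,\\
\|Sv-z\|^2&\le\|v-z\|^2+4\omega\le\|u-z\|^2+8\omega .
\end{aligned}$$
Since the squared norm is convex and $P_C$ is nonexpansive and fixes $z$, inequality (3) follows. It implies (2). Summing (3) with $z\in\Omega$ proves the summability. $\square$

**Lemma 4.** *For each admissible choice of parameters, Algorithms 1, 2 and 4 generate $\theta$-deep sequences, with $\theta$ independent of $x_0$.*

**Proof.** In Algorithm 1, both rules give $t_n\ge\varepsilon$ and $t_n\|G(x_n)\|^2\le(2-\varepsilon)\varrho(x_n)^2$. By Lemma 2(i), for $z\in C$,
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+t_n\varrho(x_n)\big(2\varrho(z)-\varepsilon\varrho(x_n)\big).$$
Thus (2) holds with $\theta=\varepsilon/2$. Taking $z\in\Omega$ gives $\sum_n\varrho(x_n)^2<\infty$.

For Algorithm 2, drop the index, fix $z\in C$, and put $c=t(2-t)$ and $\omega=\varrho(x)\varrho(z)$. If $w\in C$, $s\in[0,1]$ and $w'=(1-s)w+sTw$, then $\|w'-w\|\le2s\varrho(w)$. Hence $\varrho(w')\ge\varrho(w)/2$ when $s\le1/4$, and for every $s\in[0,1]$,
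$$s\varrho(w)^2+\varrho(w')^2\ge\tfrac14\varrho(w)^2. \tag{4}$$
Lemma 2(ii) and convexity give $\varrho(v)\le\varrho(u)\le\varrho(x)$. By (1),
$$\begin{aligned}
\|u-z\|^2&\le\|x-z\|^2+4\omega-c\alpha\varrho(x)^2,\\
\|Tu-z\|^2&\le\|u-z\|^2+4\omega-c\varrho(u)^2,\\
\|Tv-z\|^2&\le\|u-z\|^2+8\omega-c\big(\beta\varrho(u)^2+\varrho(v)^2\big).
\end{aligned}$$
Applying (4) to the pair $u,v$ and then to the pair $x,u$, we obtain
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+12\varrho(x_n)\varrho(z)-\tfrac{c}{16}\varrho(x_n)^2 .$$
As in Lemma 3, the sequence is $\theta$-deep, now with $\theta=c/192$.

Algorithm 4 satisfies (2) with $\theta=1/2$ by Lemma 1, and $\varrho(x_n)\le2^{-n}\varrho(x_0)$. $\square$

The next two lemmas and Theorem 1 hold for an arbitrary residual. The first lemma bounds how far a deep step can move away from a point not covered by (2).

**Lemma 5.** *Let $\{x_n\}$ be $\theta$-deep, $p\in\Omega$ and $\lambda>0$. If $z\in C$ and $\varrho(z)\le\lambda\varrho(x_n)$, then*
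$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+\frac{\lambda}{\theta}\big(\|x_n-p\|^2-\|x_{n+1}-p\|^2\big).$$

**Proof.** The function $h(w)=\|x_{n+1}-w\|^2-\|x_n-w\|^2$ is affine. Let $s=\theta/(\theta+\lambda)$ and $w=sz+(1-s)p\in C$. By convexity,
$$\varrho(w)\le s\lambda\varrho(x_n)\le\theta\varrho(x_n).$$
Thus (2) gives $sh(z)+(1-s)h(p)\le0$, that is, $h(z)\le-(\lambda/\theta)h(p)$. $\square$

We now let two deep sequences run together, always advancing the one whose weighted residual is larger.

**Lemma 6.** *Let $\{x_n\}$ be $\theta$-deep and $\{y_m\}$ be $\eta$-deep, with $x_0=y_0$. Fix $p\in\Omega$ and put*
$$E_x=\|x_0-p\|^2-\lim_n\|x_n-p\|^2,\qquad E_y=\|y_0-p\|^2-\lim_m\|y_m-p\|^2 .$$
*For each $\lambda>0$ there are nondecreasing index sequences $\{n_k\}$ and $\{m_k\}$, each taking every value $0,1,2,\dots$, such that*
$$\|x_{n_k}-y_{m_k}\|^2\le\frac{\lambda}{\theta}E_x+\frac{1}{\lambda\eta}E_y\qquad\text{for all }k. \tag{5}$$

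**Proof.** Start from $(n_0,m_0)=(0,0)$. Given $(n_k,m_k)=(n,m)$, distinguish two cases.

- If $\varrho(y_m)\le\lambda\varrho(x_n)$, pass to $(n+1,m)$. By Lemma 5 with $z=y_m$, the squared distance between the two points grows by at most $\frac{\lambda}{\theta}\big(\|x_n-p\|^2-\|x_{n+1}-p\|^2\big)$.
- Otherwise $\varrho(x_n)<\lambda^{-1}\varrho(y_m)$, and we pass to $(n,m+1)$. By Lemma 5 applied to $\{y_m\}$ with $z=x_n$, the squared distance grows by at most $\frac{1}{\lambda\eta}\big(\|y_m-p\|^2-\|y_{m+1}-p\|^2\big)$.

These bounds are nonnegative, and each step of either sequence is used at most once. Adding them gives (5).

Suppose that $n_k=n^*$ for all $k\ge k_0$. Then $\varrho(y_m)>\lambda\varrho(x_{n^*})$ for all large $m$, so $\varrho(x_{n^*})=0$. Hence $\{x_n\}$ is constant from $n^*$ on. We may therefore replace $n_k$ by $n^*+k-k_0$ for $k\ge k_0$ without affecting (5). If $\{m_k\}$ is eventually constant, the same argument applies to $\{y_m\}$. $\square$

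**Theorem 1.** *Let $\varrho$ be a residual on $C$. Suppose that, for some $\eta\in(0,1)$, every point of $C$ is the initial point of at least one strongly convergent $\eta$-deep sequence. Then every deep sequence converges strongly to a point of $\Omega$.*

**Proof.** Let $\{x_n\}$ be $\theta$-deep. Fix $p\in\Omega$, and put $R=\|x_0-p\|$. Given $\delta>0$, first choose $\lambda>0$ and then $N$ such that
$$\frac{R^2}{\lambda\eta}\le\frac{\delta^2}{2},\qquad \frac{\lambda}{\theta}\Big(\|x_N-p\|^2-\lim_n\|x_n-p\|^2\Big)\le\frac{\delta^2}{2}.$$
Let $\{y_m\}$ be an $\eta$-deep sequence with $y_0=x_N$ and strong limit $y$. Then $E_y\le\|x_N-p\|^2\le R^2$. Lemma 6, applied to $\{x_{N+n}\}$ and $\{y_m\}$, gives
$$\|x_{N+n_k}-y_{m_k}\|\le\delta\qquad\text{for all }k.$$
Since $m_k\to\infty$ and $\{n_k\}$ takes every value, $\limsup_n\|x_n-y\|\le\delta$. As $\delta$ is arbitrary, $\{x_n\}$ is a Cauchy sequence. $\square$

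We can now answer the question of the Introduction.

**Theorem 2.** *For a consistent SFP, the following statements are equivalent.*

(a) *At least one of Algorithms 1–4, with at least one admissible choice of parameters, converges strongly from every $x_0\in C$.*

(b) *Each of Algorithms 1–4, with each admissible choice of parameters, converges strongly from every $x_0\in C$.*

(c) *Every deep sequence converges strongly.*

**Proof.** Lemmas 3 and 4 and Theorem 1 show that (a) implies (c). The same lemmas show that (c) implies (b). Clearly, (b) implies (a). $\square$

We call a consistent SFP *strongly solvable* if it has these properties. Since Algorithm 4 is on the list, strong solvability is determined by the geometry of the sets $\Omega(s)$.

The connection between the two algorithms holds whether or not they converge strongly. Every partially projective orbit is an almost-orbit of the CQ operator, whatever constant step the latter uses.

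**Theorem 3.** *Let $\{x_n\}$ be generated by Algorithm 3 for a consistent SFP, and let $T=P_C(I-tG)$ with $t\in(0,2)$. Then*
$$\lim_{N\to\infty}\ \sup_{k\ge0}\ \|x_{N+k}-T^kx_N\|=0 .$$

**Proof.** Put $y_k=T^kx_N$ and $D_k=\|x_{N+k}-y_k\|^2$. Apply (3) with $z=y_{k+1}$, and then (1) with $x=y_k$ and $z=x_{N+k}$. Since $\varrho(y_{k+1})\le\varrho(y_k)$, we get
$$D_{k+1}\le D_k+16\,\varrho(x_{N+k})\varrho(y_k).$$
For $p\in\Omega$, inequality (1) also gives
$$t(2-t)\sum_k\varrho(y_k)^2\le\|x_N-p\|^2\le\|x_0-p\|^2 .$$
As $D_0=0$, the Cauchy–Schwarz inequality yields
$$\sup_kD_k\le\frac{16\,\|x_0-p\|}{\sqrt{t(2-t)}}\Big(\sum_{n\ge N}\varrho(x_n)^2\Big)^{1/2}.$$
The right-hand side tends to zero by Lemma 3. $\square$

Theorem 1 also compares different problems.

**Corollary 1.** *Consider two consistent SFPs with the same space $H_1$ and the same set $C$. Suppose that their residuals satisfy $K^{-1}\varrho\le\varrho'\le K\varrho$ on $C$, for some $K\ge1$. Then one problem is strongly solvable if and only if the other is. In particular, strong solvability is unchanged when $(A,Q)$ is replaced by $(BA,BQ)$, with $B$ a bounded invertible operator on $H_2$, or when $H_2$ is given an equivalent inner product.*

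**Proof.** A $\theta$-deep sequence for either residual is $\theta/K^2$-deep for the other. Now use Theorem 2(c). Both modifications change the residual by a factor bounded away from $0$ and $\infty$. $\square$

**Corollary 2.** *Let $C_1,\dots,C_r$ be closed convex subsets of a Hilbert space $H$ with a common point. Consider the mappings*
$$P_{C_{\pi(r)}}\cdots P_{C_{\pi(1)}}\qquad\text{and}\qquad\sum_{i=1}^r\mu_iP_{C_i},$$
*where $\pi$ is any permutation, $\mu_i>0$ and $\sum_i\mu_i=1$. If the iterates of one of these mappings converge strongly from every point of $H$, then the same holds for all of them.*

**Proof.** Take $C=H$ and $\varrho=\max_i\operatorname{dist}(\cdot,C_i)$. By Theorem 1, it suffices to show that each mapping generates deep sequences, with depth independent of the initial point.

The average is Algorithm 1 with $t_n=1$, for $Ax=(x,\dots,x)$ and $Q=\prod_iC_i$ in $H^r$ with the weights $\mu_i$. The residual of that problem lies between $\min_i\sqrt{\mu_i}\,\varrho$ and $\varrho$, so Lemma 4 applies.

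For the product, let $w_0=x$ and $w_i=P_{C_{\pi(i)}}w_{i-1}$. Put $\delta_i=\|w_i-w_{i-1}\|$ and $\sigma=\sum_i\delta_i$. Since $w_i\in C_{\pi(i)}$, we have $\sigma\ge\varrho(x)$. Inequality (1), with $A=I$, $Q=C_{\pi(i)}$ and $t=1$, gives
$$\|w_i-z\|^2\le\|w_{i-1}-z\|^2+2\delta_i\varrho(z)-\delta_i^2 .$$
Summing over $i$, we find
$$\|w_r-z\|^2\le\|x-z\|^2+\sigma\big(2\varrho(z)-\sigma/r\big).$$
Thus (2) holds with $\theta=1/(2r)$. Taking $z\in\Omega$ shows that the residuals of the iterates are square-summable. $\square$

## 4. Examples

Theorem 2 allows us to decide strong solvability without computing a single CQ or TTP iterate. One divergent deep sequence disproves it, and an analysis of Algorithm 4 can prove it. We use both directions on the same problem. The spiral through coordinate planes is Hundal's idea [3], but the verification below does not rely on his result.

**Example 1.** Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. For each $k\ge0$, divide the quarter circle from $e_k$ to $e_{k+1}$ into $2^{k+2}$ equal arcs. List all the division points consecutively as $b_0=e_0,b_1,b_2,\dots$, and define $J_k$ by $b_{J_k}=e_k$. Put
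$$a_0=b_0,\qquad a_{j+1}=\langle a_j,b_{j+1}\rangle b_{j+1},$$
$$\sigma_j=\|a_j-a_{j+1}\|,\qquad \nu_j=\frac{a_j-a_{j+1}}{\sigma_j}.$$

The angles between consecutive points $b_j$ are square-summable and at most $\pi/8$. Hence $\|a_j\|$ decreases to a positive limit, while $a_j\rightharpoonup0$. Moreover, $0<\sigma_j<1/2$ and $\sigma_j\to0$.

If $b_{j+1}=\cos\chi\,e_k+\sin\chi\,e_{k+1}$ with $0<\chi\le\pi/2$, then $\nu_j=\sin\chi\,e_k-\cos\chi\,e_{k+1}$. It follows that
$$\langle\nu_j,a_j\rangle=\sigma_j,\qquad \langle\nu_j,a_i\rangle\le0\ \ (i>j),\qquad \nu_{J_{k+1}-1}=e_k. \tag{6}$$

Define weights by
$$c_0=1,\qquad c_{j+1}=c_j\sigma_j,\qquad d_0=2,\qquad d_k=c_{J_k-1}\ \ (k\ge1).$$
Then $d_{k+1}\le c_{J_k}\le d_k/2$ and $c_{J_k}/d_k\to0$. On $X=\ell^2\times\ell^2$, consider the continuous sublinear function
$$\varphi(\xi,\zeta)=\max\Big\{\sup_jc_j\langle\nu_j,\xi\rangle,\ \sup_kd_k|\zeta_k|\Big\}.$$
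If $\xi\ge0$ coordinatewise, then (6) gives
$$0\le\xi_k\le\frac{\varphi(\xi,\zeta)}{d_{k+1}},\qquad |\zeta_k|\le\frac{\varphi(\xi,\zeta)}{d_k}. \tag{7}$$

Our SFP has $H_1=\mathbb R\times X$, $H_2=\mathbb R$, and
$$C=\{(s,\xi,\zeta):\xi\ge0,\ \varphi(\xi,\zeta)\le s\},\qquad A(s,\xi,\zeta)=s,\qquad Q=\{0\}.$$
By (7), $\Omega=\{0\}$. For $\kappa\in[0,1]$, equip $H_1$ with the Hilbert norm
$$\|(s,\xi,\zeta)\|_\kappa^2=s^2+\sum_k\big(\xi_k^2+(\zeta_k+\kappa\xi_k)^2\big).$$
This norm differs from $\|\cdot\|_0$ by a factor of at most $1+\kappa$. For every $\kappa$, we have $\|A\|=1$ and $\varrho(s,\xi,\zeta)=s$ on $C$.

**Theorem 4.** *The problem in Example 1 is not strongly solvable for $\kappa=0$, and it is strongly solvable for every $\kappa\in(0,1]$.*

**Proof.** *The case $\kappa=0$.* Put $x_j=(c_{j+1},a_j,0)$. By (6), the number $c_i\langle\nu_i,a_j\rangle$ is nonpositive for $i<j$, equals $c_{j+1}$ for $i=j$, and is at most $c_i\le c_{j+1}$ for $i>j$. Thus $x_j\in C$ and $\varrho(x_j)=c_{j+1}\to0$.

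Let $z=(s,\xi,\zeta)\in C$ with $s\le c_{j+1}/2$. Then $\langle\nu_j,\xi\rangle\le s/c_j\le\sigma_j/2$. Since $a_{j+1}\perp\nu_j$,
$$\|a_j-\xi\|^2-\|a_{j+1}-\xi\|^2=\sigma_j^2-2\sigma_j\langle\nu_j,\xi\rangle\ge0 .$$
Also $|c_{j+2}-s|\le|c_{j+1}-s|$. Hence $\{x_j\}$ is $\frac12$-deep. It converges weakly to $0$ but not strongly, so Theorem 2(c) fails.

*The case $\kappa>0$.* We prove that Algorithm 4 converges strongly from any point $(s_0,y_0)\in C$; we may assume $s_0>0$. Below, $X$ carries the norm and inner product induced by $\|\cdot\|_\kappa$. Put
$$L(s)=\{(\xi,\zeta)\in X:\xi\ge0,\ \varphi(\xi,\zeta)\le s\}.$$
The iterates are $(s_m,y_m)$, where
$$s_m=2^{-m}s_0,\qquad y_{m+1}=P_{L(s_{m+1})}y_m .$$
Since $0\in L(s)$, the norms $\|y_m\|$ decrease to a limit $\ell$. We must show that $\ell=0$.

Let $R=\|y_0\|$. The $\xi$-part of each $y_m$ has norm at most $R$, and its $\zeta$-coordinates are bounded in absolute value by $2R$. Fix $\lambda\ge1$. For all large $k$, there is an index $m_k$ with
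$$2Rc_{J_k}\le\frac{d_k}{2\lambda}<s_{m_k}\le\frac{d_k}{\lambda}, \tag{8}$$
and $m_k\to\infty$. Write $y_{m_k}=(\xi,\zeta)$, and call $(\xi_i,\zeta_i)$ its $i$-th block. The squared norm is a sum over the blocks, which we estimate in three groups.

*Blocks $i<k$.* By (7) and (8), both $\xi_i$ and $|\zeta_i|$ are at most $2^{i+1-k}/\lambda$. These blocks therefore contribute at most $7/\lambda^2$ to $\|y_{m_k}\|^2$.

*Blocks $i>k$.* For $m<m_k$, let $y'=(\xi',\zeta')$ be obtained from $y_{m+1}$ by replacing its blocks $i>k$ with those of $y_m$. Then $\xi'\ge0$.

The terms of $\varphi$ with $j<J_k$, and the terms $d_i|\zeta_i'|$ with $i\le k$, involve only the blocks $0,\dots,k$. They are therefore at most $s_{m+1}$. Every other term has weight at most $c_{J_k}$, so it is at most $2Rc_{J_k}<s_{m+1}$.

Thus $y'\in L(s_{m+1})$. Since $\|y_m-y'\|\le\|y_m-y_{m+1}\|$, uniqueness of the projection gives $y'=y_{m+1}$. Consequently, the blocks $i>k$ of $y_{m_k}$ are those of $y_0$, and their contribution tends to zero as $k\to\infty$.

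*Block $k$.* Let $f_k=(0,e_k)$, so that $\langle y_{m_k},f_k\rangle=\zeta_k+\kappa\xi_k$. For $m<m_k$, both points $\pm f_k/(2\lambda)$ lie in $L(s_{m+1})$, by (8). Lemma 1 gives
$$|\langle y_m-y_{m+1},f_k\rangle|\le2\lambda\langle y_m-y_{m+1},y_{m+1}\rangle\le\lambda\big(\|y_m\|^2-\|y_{m+1}\|^2\big).$$
Summing over $N\le m<m_k$, we obtain
$$|\langle y_{m_k},f_k\rangle|\le|\langle y_N,f_k\rangle|+\lambda\big(\|y_N\|^2-\ell^2\big).$$
Let $k\to\infty$ and then $N\to\infty$. This shows that $\langle y_{m_k},f_k\rangle\to0$. Since $|\zeta_k|\le1/\lambda$ by (7) and (8), block $k$ contributes at most $(\kappa\lambda)^{-2}+o(1)$.

Altogether, $\ell^2\le(7+\kappa^{-2})/\lambda^2$. Letting $\lambda\to\infty$ gives $\ell=0$, and Theorem 2 completes the proof. $\square$

For $\kappa=0$, Algorithm 3 thus has an orbit that does not converge strongly, whatever admissible parameters are chosen.

For $\kappa>0$, it always converges strongly, although Condition (A), used in [8, Theorem 6], fails. Indeed, $\|x_j-P_CSx_j\|_\kappa\le2\varrho(x_j)\to0$, while $x_j$ stays away from $\Omega$. The same points show that ordinary Fejér monotonicity cannot replace (2) in the conclusion of Theorem 1. The sequence $x_j/\|x_j\|_\kappa$ is Fejér monotone with respect to $\Omega$ and its residuals tend to zero, but it does not converge strongly.

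The next example shows that Theorem 2 has no counterpart for a single initial point.

**Example 2.** Take $\kappa=0$ in Example 1 and $\gamma_n=1/2$, the value used in the experiment of [8]. Since $S(s,y)=(-s,y)$, Algorithm 3 reduces to $(s,y)\mapsto P_C(0,y)$. The limit of the norms of its iterates depends only on $y$, is a 1-Lipschitz function of $y$, and is positive for some initial point by Theorem 4. After truncation, it is positive for some finitely supported $y=(\xi,\zeta)$ with $\xi\ge0$.

By (7), there is $K>0$ such that $\langle y,y'\rangle\le Ks'$ for all $(s',y')\in C$. Choose $s\ge\max\{2K,\varphi(y)\}$ and $x_0=(s,y)\in C$. The vector $(-s/2,y)$ has a nonpositive inner product with every point of the cone $C$, so its projection onto $C$ is $0$.

Hence the CQ algorithm with $t_0=3/2$ reaches the solution from $x_0$ in one step. From the same point, Algorithm 3 does not converge strongly.

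Finally, consistency cannot be dropped, even in the plane.

**Example 3.** Fix constant parameters $\alpha,\beta,\gamma\in(0,1)$. Let $H_1=\mathbb R^2$, $H_2=\mathbb R\times\mathbb R^2$, and
$$A(a,b)=\big(a,(a,b)\big),\qquad C=\{1\}\times[0,\infty),\qquad Q=\{0\}\times D,$$
where
$$D=\{(a,b):a\ge1-\gamma+\gamma e^{-b}\}.$$
Then $\|A\|^2=2$ and $S(a,b)=P_D(a,b)-(a,0)$. Since $C\subset D$, we have $G=(1/2,0)$ on $C$. Thus every point of $C$ is a least-squares solution, and every CQ orbit is constant.

Every inward normal of $D$ has a positive second coordinate. Hence $S$ never decreases the second coordinate, and it strictly increases that coordinate outside $D$. For $x_n=(1,b_n)$, we have $u_n=(1-\gamma,b_n)\notin D$, and therefore $b_{n+1}>b_n$. The iteration mapping of Algorithm 3 is continuous and has no fixed point in $C$, so $b_n\to\infty$ from every initial point.

## 5. Conclusions

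On a consistent split feasibility problem, and for admissible parameters, strong convergence from all initial points is a property of the problem. It cannot be gained or lost by passing from the CQ algorithm to self-adaptive steps, to the three-step TTP procedure, or to its partially projective version. It is also insensitive to an equivalent inner product on the target space, whereas the inner product of the domain can decide it.

These results concern the mode of convergence and do not compare speeds. They leave open the case in which $\gamma_n(1-\gamma_n)$ has infimum zero. They also do not cover inertial or Douglas–Rachford iterations, which need not satisfy (2).

## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
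3. Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **2004**, *57*, 35–61.
4. Xu, H.K. Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces. *Inverse Probl.* **2010**, *26*, 105018.
5. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
6. Feng, M.; Shi, L.; Chen, R. A new three-step iterative algorithm for solving the split feasibility problem. *U. Politeh. Buch. Ser. A* **2019**, *81*, 93–102.
7. Thakur, B.S.; Thakur, D.; Postolache, M. A new iteration scheme for approximating fixed points of nonexpansive mappings. *Filomat* **2016**, *30*, 2711–2720.
8. Bejenaru, A.; Postolache, M. Partially projective algorithm for the split feasibility problem with visualization of the solution set. *Symmetry* **2020**, *12*, 608.
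9. Bauschke, H.H.; Matoušková, E.; Reich, S. Projection and proximal point methods: Convergence results and counterexamples. *Nonlinear Anal.* **2004**, *56*, 715–738.
10. Bùi, M.N.; Luo, H.; Wang, X. The Douglas–Rachford algorithm for normal cones converges only weakly. *arXiv* **2026**, arXiv:2610.26147.
11. Bauschke, H.H.; Tung, T.T. A family of alternating projection examples whose Cesàro means fail to converge strongly. *arXiv* **2026**, arXiv:2611.14829.
12. Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* **1991**, *29*, 403–419.
13. Miyadera, I.; Kobayasi, K. On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces. *Nonlinear Anal.* **1982**, *6*, 349–365.
14. Álvarez, F.; Peypouquet, J. Asymptotic almost-equivalence of Lipschitz evolution systems in Banach spaces. *Nonlinear Anal.* **2010**, *73*, 3018–3033.
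15. Contreras, A.; Peypouquet, J. Asymptotic equivalence of evolution equations governed by cocoercive operators and their forward discretizations. *J. Optim. Theory Appl.* **2019**, *182*, 30–48.
16. Bruck, R.E. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *J. Funct. Anal.* **1975**, *18*, 15–26.
17. Jones, L.K. On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.* **1987**, *15*, 880–882.
18. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
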